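# The Price of a Fixed List of Instruments in Algorithmic Decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Luo and Zhang (2021) show that a linear contextual bandit with $K$ arms and $p$ possibly endogenous covariates admits $O(\log T)$ regret when $q\ge Kp$ instruments satisfy a rank condition. We show that the constant in front of $\log T$ suffers a curse of dimensionality. Let the covariates be an intercept and a uniform point on a sphere, with $p\ge6$. For every algorithm and every fixed list of $q$ bounded instruments, assumed only to be uncorrelated with the noise, the worst-case constant is at least of order $\binom{p+2K-4}{2K-1}/q$. The hard problems have arms ordered along a single score. Near such problems, for fixed $K$ and $C_Kp\le q\le p^{2K-2}$, we construct instruments and an algorithm that match the bound. The optimal constant there has order $p^{2K-1}/q$, against $O(p)$ without endogeneity. For fixed $K$, we also prove a lower bound of order $(p^{2K-1}/q)^{1/2}$ for every bounded isotropic log-concave covariate law.

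## 1. Introduction

This paper asks how many instruments an online algorithm needs in order to learn quickly from endogenous data. Consider a firm that offers each customer one of $K$ discounts. Spending is linear in $p$ observed characteristics, with coefficients that depend on the discount. It also depends on omitted variables that are correlated with those characteristics. The firm's estimates determine its offers, and its offers determine its future data.

Li, Luo and Zhang (2021), henceforth LLZ, show that least squares can then settle on a wrong policy, a failure they call self-fulfilling bias. Their remedy uses $q\ge Kp$ instrumental variables (IVs). Under a rank condition, their IV-Greedy algorithm has $O(\log T)$ regret, the same order as with exogenous covariates.

It may therefore seem that about $Kp$ well-chosen instruments make endogeneity cheap. However, the constant in their bound involves the inverse of the smallest singular value of a matrix that depends on the unknown optimal policy. The instruments are chosen before that policy is known. Can one short list of instruments be strong for every policy that the firm might need?

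Our first result says that it cannot, and that no algorithm makes up for the shortfall. Suppose that the nonconstant covariates are uniform on a sphere and $p\ge 6$. Under the unconditional moment restrictions of LLZ, every fixed list of $q$ bounded instruments and every algorithm have worst-case regret satisfying
$$
\liminf_{T\to\infty}\frac{\mathsf{Regret}(T)}{\log T}\ \ge\ \frac{c}{q}\binom{p+2K-4}{2K-1},
$$
where $c>0$ is absolute. When $K=p$, either the number of instruments or the regret constant is exponential in $p$. The hard problems are natural ones: the best discount rises with a single score, and each discount is best for at least a share $c/K$ of customers.

Our second result shows that the exponent is exact for these problems. Fix $K$, keep the spherical covariates, and let the parameter lie near an ordered problem. For $C_Kp\le q\le p^{2K-2}$, we construct instruments and an algorithm with regret $O\big((p^{2K-1}/q)\log T\big)$. Hence an order of $p^{2K-2}$ instruments is necessary and sufficient to recover the $O(p\log T)$ regret available under exogeneity. Two arms call for $p^2$ instruments, and three arms call for $p^4$.

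Our third result shows that the difficulty extends beyond this setting. For fixed $K$, every bounded isotropic log-concave covariate law gives a constant of order at least $(p^{2K-1}/q)^{1/2}$. We also give a spherical example with first-stage $R^2$ equal to $\rho^2$ in which *all* transformations of the instrument are valid. The constant there is still at least of order $\rho^{-(4K-2)}$.

This paper belongs to the literature on bandits with endogeneity. The lower bound invoked by LLZ is the $\log T$ bound of Goldenshluger and Zeevi (2013), which concerns exogenous covariates. Zhang, Chen and Singh (2022) and Della Vecchia and Basu (2023) obtain $\widetilde O(\sqrt T)$ regret in related IV models, taking instrument relevance as given. Lin and Syrgkanis (2026) study offline policy improvement when instruments do not identify the response. We know of no earlier regret bound that exhibits a trade-off among $K$, $p$ and $q$ over all choices of instruments.

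The proofs draw on several earlier ideas.

- Hiding a function with vanishing low-order moments along a random direction comes from statistical-query lower bounds (Diakonikolas, Kane and Stewart 2017; Diakonikolas et al. 2020).
- Averaging over that direction is how Yehudai and Shamir (2019) and Ghorbani et al. (2021) limit the power of fixed features.
- Counting sign changes is classical (Karlin and Studden 1966).
- A confounder that cancels the reward of the optimal arm appears in Krishnamurthy, Wu and Syrgkanis (2018).
- Bounding Fisher information by regret in the van Trees inequality follows Keskin and Zeevi (2014).

What we add is that a $K$-arm policy always creates such a hidden function, that this function necessarily moves a decision boundary, and that the resulting cost can be matched.

Section 2 sets up the model and Section 3 gives the example. Section 4 describes the matching construction. Section 5 states the main theorems and Section 6 concludes. The remaining proofs are in the Appendix.

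## 2. Background

In period $t=1,\dots,T$, an agent sees covariates $v_t=(1,x_t)\in\mathbb R^p$ and instruments $z_t\in\mathbb R^q$. She pulls an arm $a_t\in\{1,\dots,K\}$, where $K\ge2$, and receives
$$
R_t=v_t^\top\alpha_{a_t}+\varepsilon_t .
$$
The triples $(x_t,z_t,\varepsilon_t)$ are i.i.d., and $\alpha=(\alpha_1,\dots,\alpha_K)\in\mathbb R^{Kp}$ is unknown. Her regret is
$$
\mathsf{Regret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_i v_t^\top\alpha_i-v_t^\top\alpha_{a_t}\Big].
$$

We write $n=p-1$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm. Positive constants $c,C$ are absolute, while $c_K,C_K$ depend only on $K$. Their values may change between lines.

**Assumption 1.** We have $p\ge6$ and the following.

(i) $|x|\le\bar x$, and for every unit vector $u$, the variable $u^\top x$ has a log-concave density with mean zero and variance one.

(ii) $|z|\le\bar z$, the first coordinate of $z$ is $1$, and $\mathbb E[zz^\top]=I_q$.

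Part (i) holds if $x$ is bounded, log-concave and isotropic (mean zero, identity covariance). It also holds if $x$ is uniform on the sphere of radius $\sqrt n$, which we call the *spherical* case. Apart from boundedness, part (ii) is a normalization. The noise in LLZ has mean zero, so the constant can always be added to the list. The joint law of $(x,z)$ is otherwise arbitrary.

A conditional law of $\varepsilon$ given $(x,z)$ is *admissible* if
$$
\mathbb E[z\varepsilon]=0\qquad\text{and}\qquad \mathbb E e^{s\varepsilon}\le e^{s^2}\quad\text{for all }s\in\mathbb R. \tag{1}
$$

For $\beta\in\mathbb R^{Kp}$, let $\pi_\beta(x)=\arg\max_i v^\top\beta_i$, with ties broken by index. Define a function $F_{\beta,\Delta}$ and a $q\times Kp$ matrix $M_\beta$ by
$$
F_{\beta,\Delta}(x)=v^\top\Delta_{\pi_\beta(x)},\qquad M_\beta\Delta=\mathbb E[zF_{\beta,\Delta}(x)],\qquad \Delta\in\mathbb R^{Kp}.
$$
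The rank condition of LLZ says that $M_\alpha$, the transpose of their $\Sigma^*_{vz}$, has rank $Kp$.

## 3. Hidden Weakness of Instruments: An Example

Let $\ell=1/(10K)$ and $\tau_i=(i-K/2)\ell$ for $i=1,\dots,K-1$. These thresholds cut the line into intervals $I_1,\dots,I_K$. Each interval meets $[-1/20,1/20]$ in a segment of length $\ell$.

For $u$ in $U=\{u\in\mathbb R^n:1/2\le|u|\le2\}$, define $\alpha(u)$ by
$$
v^\top\alpha_i(u)=\sum_{j<i}(y-\tau_j),\qquad y=u^\top x .
$$
Arm $i$ is optimal when the score $y$ lies in $I_i$. For $r>0$, the parameter space is
$$
\Theta_r=\{\alpha:|\alpha-\alpha(u)|\le r\text{ for some }u\in U\}.
$$
Let $\mathcal R_T(r)$ be the infimum over algorithms of the supremum of $\mathsf{Regret}(T)$ over $\alpha\in\Theta_r$ and admissible noise. An algorithm may randomize and may know $T$, $r$ and the law of $(x,z)$. A lower bound on $\mathcal R_T(r)$ applies to every larger parameter space.

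Functions of $y$ that are affine on each $I_i$ form a space of dimension $2K$. One of them is therefore orthogonal to $2K-1$ powers of $y$. For instance, if $K=2$ and $y$ is standard normal, $\operatorname{sign}(y)-\sqrt{2/\pi}\,y$ is orthogonal to $1$, $y$ and $y^2$. The next result shows that such a function must have a jump comparable to its size, uniformly in $K$.

**Proposition 1.** *Let $\nu$ be a symmetric log-concave law on $\mathbb R$ with variance one. There is a function $h$, equal to $h_i(y)=e_i+f_iy$ on $I_i$, such that:*

(i) *$\int h(y)y^k\,d\nu(y)=0$ for $k=0,\dots,2K-2$;*

(ii) *the jumps $J_i=h_{i+1}(\tau_i)-h_i(\tau_i)$ satisfy $\max_i|J_i|=1$;*

(iii) *$|h(y)|\le C(1+|y|)$ and $|e_i|+|f_i|\le CK$.*

Let $H=h(u^\top x)$ and $\Delta_i(u)=(e_i,f_iu)$. Let $\Pi H=z^\top\mathbb E[zH]$ be the projection of $H$ on the instruments. Consider the environments
$$
\alpha^\theta=\alpha(u)+\theta\Delta(u),\qquad \varepsilon=\theta(\Pi H-H)+\eta, \tag{2}
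$$
where $\eta$ is an independent standard normal variable. The instruments are valid for every $\theta$.

By Proposition 1(ii), some optimal threshold moves by about $|\theta|$. Yet an agent who follows $\pi_{\alpha(u)}$ sees her mean reward change only by $\theta\,\Pi H$, because the confounder absorbs the rest. She can learn more only by departing from that policy. The next result accounts for both sources of information. Put
$$
L=K^3\bar x+\bar z+K^2/r .
$$

**Proposition 2.** *Let Assumption 1 hold, let $u\in U$, and let $h$ satisfy Proposition 1(ii)–(iii). Suppose that $\|\Pi H\|^2\le A/\Lambda$ for some $A,\Lambda\ge1$. Then, for $T\ge L^2\Lambda^3$,*
$$
\mathcal R_T(r)\ge\frac cA\,\Lambda\log\Big(1+\frac{T}{L^2\Lambda^3}\Big).
$$
*The same holds if admissibility also requires $\mathbb E[\varepsilon\mid z]=0$ and $\Pi H$ denotes $\mathbb E[H\mid z]$.*

It remains to find $u$ for which $\Pi H$ is small. In the spherical case, take $\nu$ to be the law of one coordinate of $x$. For unit $u$, the function $H$ then contains only spherical harmonics of degree at least $2K-1$. As $u$ rotates, $H$ spreads evenly over at least
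$$
N=\binom{p+2K-4}{2K-1}
$$
orthogonal directions. On average, $q$ instruments capture at most a fraction $q/N$ of it.

## 4. Polynomial Instruments and an Epoch Algorithm

This section concerns the spherical case. The constants $r_K$ and $C_K$ are chosen in Appendix D.

### 4.1 Structure

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ on the sphere, and let $m=\lfloor(q-1)/2\rfloor$. For each $d\in\{K,2K-1\}$, Lemma 5 supplies a subspace $\mathcal Z_d\subseteq\mathcal P_d$ of dimension at most $m$. It is obtained by a random draw, or is all of $\mathcal P_d$ if that space is small enough. The list $z$ is an orthonormal basis of $\operatorname{span}(1,\mathcal Z_K,\mathcal Z_{2K-1})$, beginning with $1$. The matrices $M_\beta$ are then known.

**Algorithm 1.**

*Phase 1: Localization.* Pull arms uniformly at random for $T_1=\lceil C_K(p+\log T)\rceil$ periods. Set
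$$
\beta^0_i=\frac K{T_1}\sum_{t\le T_1}\big(\mathbb I\{a_t=i\}-\mathbb I\{a_t=1\}\big)v_tR_t .
$$
Let $\mathcal B$ be the closed ball of radius $2Kr_K$ around $\beta^0$.

*Phase 2: Greedy epochs.* For $j=0,1,\dots$, follow $\pi_{\beta^j}$ for $2^j$ periods, stopping at time $T$. Let $g_j$ be the average of $z_tR_t$ over those periods. Let $\beta^{j+1}$ be the projection of $M_{\beta^j}^{+}g_j$ onto $\mathcal B$, where $+$ denotes the pseudoinverse.

### 4.2 Key Features

The two degrees serve different purposes. Degree $2K-1$ is needed to detect the $2K$ coefficients that act along the score. The other $K(p-2)$ coefficients can be detected at degree $K$, where far fewer directions have to be covered. Treating them separately saves a factor of $p$ when $K\ge3$.

Like the joint two-stage least squares of LLZ, Phase 2 pools all arms in one moment equation. Unlike it, each estimate uses data from one policy only, which makes the estimate conditionally unbiased before projection.

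## 5. Theoretical Results

### 5.1 Regret Analysis

**Theorem 1.** *Let Assumption 1 hold and let $r>0$. Define $\Lambda_*$ and $c_*$ in each of three cases.*

(a) *If $x$ is spherical, let $\Lambda_*=N/q$ and $c_*=c$.*

(b) *If $x$ is log-concave, let $\Lambda_*=(p^{2K-1}/q)^{1/2}$ and $c_*=c_K$.*

(c) *Suppose $z=(1,\check z)$ with $\check z$ spherical, and $x$ is the point where a Brownian motion started at $\rho\check z$ first hits the sphere, for some $\rho\in(0,1)$. Require also $\mathbb E[\varepsilon\mid z]=0$. Let $\Lambda_*=\rho^{-(4K-2)}$ and $c_*=c$.*

*In each case, whenever $1\le\Lambda\le\max\{1,\Lambda_*\}$ and $T\ge L^2\Lambda^3$,*
$$
\mathcal R_T(r)\ge c_*\Lambda\log\Big(1+\frac T{L^2\Lambda^3}\Big).
$$
*In particular, $\liminf_{T\to\infty}\mathcal R_T(r)/\log T\ge c_*\Lambda_*$.*

We have $N\ge c_Kp^{2K-1}$ and $N\ge2^{\min\{2K-1,\,p-3\}}$. With $q=Kp$, case (a) gives a constant of at least $c_Kp^{2K-2}$.

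The theorem also applies at moderate horizons. For $T\ge L^2$ it yields
$$
\mathcal R_T(r)\ge c_*\log 2\cdot\min\{(T/L^2)^{1/3},\Lambda_*\}.
$$
So a polynomial lower bound in $T$ holds until $T$ reaches $L^2\Lambda_*^3$.

In case (c), $\mathbb E[x\mid\check z]=\rho\check z$. LLZ suggest enlarging the list with nonlinear transformations of a basic instrument. Here the agent may use all of them and choose among them adaptively, and the constant is still exponential in $K$.

**Theorem 2.** *For each $K$ there are $r_K,C_K>0$ with the following property. Let $x$ be spherical, $p\ge6$ and $q\ge C_Kp$. The list in Section 4 has at most $q$ instruments, satisfies Assumption 1(ii), and satisfies the rank condition throughout $\Theta_{r_K}$. For every $\alpha\in\Theta_{r_K}$, every admissible noise and every $T\ge2$, Algorithm 1 satisfies*
$$
\mathsf{Regret}(T)\le C_K\max\Big\{p,\frac{p^{2K-1}}q\Big\}\log T .
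$$

Combining Theorem 2 with Theorem 1(a) determines the value of the best list.

**Corollary 1.** *Let $x$ be spherical, $p\ge6$, $0<r\le r_K$ and $C_Kp\le q\le p^{2K-2}$. With the infimum taken over all lists of at most $q$ instruments satisfying Assumption 1(ii),*
$$
c_K\frac{p^{2K-1}}q\ \le\ \inf_z\ \limsup_{T\to\infty}\frac{\mathcal R_T(r)}{\log T}\ \le\ C_K\frac{p^{2K-1}}q .
$$

*Remark 1.* If $\mathbb E[\varepsilon\mid x]=0$, regret $C_Kp\log T$ is attainable on the same problems without instruments (Appendix D). The extra factor $p^{2K-2}/q$ is therefore due to endogeneity.

*Remark 2.* The lower bound does not rest on a failure of identification. The environments (2) used in its proof satisfy the boundedness, sub-Gaussian, validity and margin conditions of LLZ. With the instruments of Theorem 2 and $r\le r_K$, they satisfy the rank condition too.

### 5.2 Statistical Inference

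The central limit theorem of LLZ has covariance $\sigma^2\Omega^*$, where $\sigma^2=\operatorname{Var}(\varepsilon)$ and $\Omega^*=(M_\alpha^\top M_\alpha)^{-1}$ in our normalization. This matrix is subject to the same limit.

**Corollary 2.** *Let Assumption 1 hold with $x$ spherical. For at least half of all unit vectors $u$, either the rank condition fails at $\alpha(u)$ or $\lambda_{\max}(\Omega^*)\ge cN/q$ there. For the instruments of Theorem 2, $\lambda_{\max}(\Omega^*)\le C_K\max\{1,p^{2K-1}/q\}$ throughout $\Theta_{r_K}$.*

## 6. Conclusions

Identification and fast learning need very different numbers of instruments. With spherical covariates and a fixed number $K$ of nearly ordered arms, $O(p)$ instruments identify the rewards. Matching the $O(p\log T)$ regret of the exogenous problem takes an order of $p^{2K-2}$.

Our lower bounds are worst-case statements about instruments that are fixed in advance. They do not cover a firm that can create new valid instruments after it has learned the score, which suggests making the ex-ante exploration of LLZ adaptive. We do not claim that cases (b) and (c) of Theorem 1 are sharp. It also remains open whether unordered arms can force an exponent above $2K-1$.

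# Appendix

A log-concave density on $\mathbb R$ with mean zero and variance one is at most $1$, and is at least $1/16$ on $[-1/9,1/9]$. Each of its moments is bounded by a constant depending only on the order (Lovász and Vempala 2007, Section 5). Hence, for $u\in U$,
$$
\text{the density of }y=u^\top x\text{ is at most }2,\text{ and at least }1/32\text{ on }[-1/20,1/20]. \tag{3}
$$

## A. Proof of Proposition 1

**Lemma 1.** *Let $g\ne0$ be affine on each $I_i$. There is a nonzero polynomial $P$ of degree at most $2K-1$ with $gP\ge0$ almost everywhere. The degree can be taken at most $K-1$ if $g$ is constant on each $I_i$. It can be taken at most $2K-2$ unless $g$ changes sign inside every $I_i$ and across every threshold.*

*Proof.* Cut the line at the $K-1$ thresholds and at the at most $K$ points where $g$ changes sign inside some $I_i$. Give each resulting interval the sign of $g$, choosing either sign where $g$ vanishes identically. Let $P$ have a simple zero at each cut where the sign flips, and choose its overall sign to agree with $g$. Counting these cuts gives all three claims. ∎

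Condition (i) imposes $2K-1$ linear equations on $2K$ coefficients, so it has a solution $h\ne0$. Every $I_i$ has positive $\nu$-measure. Thus a nonzero polynomial $P$ with $hP\ge0$ has $\int hP\,d\nu>0$, and its degree must exceed $2K-2$.

By Lemma 1, $h$ changes sign inside every $I_i$ and across every threshold. So $h_i(\tau_i)$ and $h_{i+1}(\tau_i)$ are nonzero and have opposite signs. Both are at most $|J_i|$ in absolute value.

Rescale $h$ so that (ii) holds. On each bounded interval, $|h|\le1$ and $|f_i|\le2/\ell$. For the two unbounded intervals, put $\tau=\tau_{K-1}=-\tau_1$ and write
$$
h(y)=g(y)+a(y-\tau)_++b(-y-\tau)_+,\qquad |g|\le1 .
$$
Orthogonality to $1$ and to $y$, with the symmetry of $\nu$, gives
$$
|a+b|\int(y-\tau)_+\,d\nu\le1,\qquad |a-b|\int y(y-\tau)_+\,d\nu\le1 .
$$
Both integrals are at least $c$, because $0\le\tau\le1/20$ and the density is at least $1/16$ on $[0,1/9]$. Hence $|a|+|b|\le C$. This gives the bounds on $h$ and $f_i$. The bound on $e_i$ follows because $|h_i|\le1$ at an endpoint of $I_i$. ∎

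## B. Proof of Proposition 2

Let $w=c_0/(L\Lambda)$ for a small absolute constant $c_0\le1$. Fix an algorithm and consider the environments (2) with $|\theta|\le w$.

**Step 1: The environments are allowed.** We have $|\Delta(u)|\le CK^{3/2}$, so $\alpha^\theta\in\Theta_r$. Also $|H|\le C\bar x$ and $\|H\|\le C$. Therefore $|\Pi H|\le C\bar z$ for the linear projection, and $|\Pi H|\le C\bar x$ for the conditional expectation.

It follows that $\theta(\Pi H-H)$ is bounded by one. It has mean zero and satisfies the required moment restriction. Hoeffding's lemma gives $\mathbb Ee^{s\varepsilon}\le e^{s^2}$.

**Step 2: Information is bounded by regret.** The reward from arm $a$ is
$$
v^\top\alpha_a(u)+\theta S+\eta,\qquad S=h_a(y)-h(y)+\Pi H .
$$
Let $y\in I_b$, and let $\gamma_\theta$ be the loss from pulling $a$ at score $y$ under $\alpha^\theta$. Let $\mathcal J$ index the thresholds between $I_a$ and $I_b$, so that $\gamma_0=\sum_{j\in\mathcal J}|y-\tau_j|$.

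With $s_j=f_{j+1}-f_j$, we have $h_{j+1}(y)-h_j(y)=J_j+s_j(y-\tau_j)$. At most one threshold in $\mathcal J$ is closer than $\ell$ to $y$. Hence
$$
D:=|h_a(y)-h(y)|\le|\mathcal J|+CK\gamma_0\le\mathbb I\{a\ne b\}+CK\gamma_0 . \tag{4}
$$
Comparing arm $a$ with arm $b$ under $\alpha^\theta$, and using $Kw\le c_0$, gives
$$
\gamma_\theta\ge\gamma_0-wD\ge\gamma_0/2-w\,\mathbb I\{a\ne b\}. \tag{5}
$$
Since $\gamma_0\le CK\bar x$ and $K^3\bar x\le1/w$, inequalities (4) and (5) imply
$$
D^2\le2\,\mathbb I\{a\ne b\}+C\gamma_0/w\le C\big(\mathbb I\{a\ne b\}+\gamma_\theta/w\big).
$$

Let $E$ be the event that $y$ is within $4w$ of a threshold. By (3), $\Pr(E)\le16Kw$. Outside $E$, $a\neq b$ forces $\gamma_0>4w$, and then $\gamma_\theta\ge w$ by (5). So $\mathbb I\{a\ne b\}\le\mathbb I_E+\gamma_\theta/w$. Because $Kw\le1/\Lambda$, in each period $t$
$$
\mathbb E_\theta S_t^2\le C\big(A/\Lambda+\mathbb E_\theta\gamma_{\theta,t}/w\big). \tag{6}
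$$

Let $\mathcal D_t$ consist of the algorithm's random seed and all observations before period $t$. Its likelihood depends on $\theta$ only through the Gaussian reward densities. The score for $\theta$ is the martingale $\sum_{s<t}S_s\eta_s$, so the Fisher information is $\mathcal I_t(\theta)=\sum_{s<t}\mathbb E_\theta S_s^2$.

**Step 3: Regret is bounded below by estimation error.** Under $\alpha^\theta$, the advantage of arm $j+1$ over arm $j$ is
$$
(1+\theta s_j)\big(y-\tau_j(\theta)\big),\qquad \tau_j(\theta)=\tau_j-\frac{\theta J_j}{1+\theta s_j}.
$$
For small $c_0$ we have $|\theta s_j|\le1/2$ and $|\tau_j(\theta)-\tau_j|\le\ell/4$, so the thresholds keep their order.

Choose $i$ with $|J_i|=1$. Then $\tau_i'(\theta)$ has constant sign and absolute value at least $4/9$. Moreover, $\gamma_\theta\ge|y-\tau_i(\theta)|/2$ whenever $\mathbb I\{a>i\}\ne\mathbb I\{y>\tau_i(\theta)\}$.

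Let $\psi_t(y)=\Pr(a_t>i\mid\mathcal D_t,\,u^\top x_t=y)$, which does not depend on $\theta$. With $W=[\tau_i-\ell/2,\tau_i+\ell/2]$, define the estimator
$$
\hat\tau_t=\tau_i+\ell/2-\int_W\psi_t(y)\,dy .
$$
The function $\chi(y)=|\psi_t(y)-\mathbb I\{y>\tau_i(\theta)\}|$ takes values in $[0,1]$, and $\int_W\chi\ge|\hat\tau_t-\tau_i(\theta)|$. Among such functions with a given integral, $\int|y-\tau_i(\theta)|\chi(y)\,dy$ is smallest for the indicator of an interval centered at $\tau_i(\theta)$. By (3),
$$
\mathbb E_\theta[\gamma_{\theta,t}\mid\mathcal D_t]\ge\frac1{64}\int_W|y-\tau_i(\theta)|\chi(y)\,dy\ge\frac{(\hat\tau_t-\tau_i(\theta))^2}{256}. \tag{7}
$$

**Step 4: Summation.** Give $\theta$ the prior density $w^{-1}\cos^2(\pi\theta/2w)$ on $[-w,w]$, whose Fisher information is $\pi^2/w^2$. The van Trees inequality (Gill and Levit 1995) states that
$$
\mathbb E(\hat\tau_t-\tau_i(\theta))^2\ge\frac{(\mathbb E\tau_i'(\theta))^2}{\pi^2/w^2+\mathbb E\,\mathcal I_t(\theta)} .
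$$
Let $\bar R$ be the regret averaged over the prior. By (6), (7) and comparison of the sum with an integral,
$$
\bar R\ge\frac cA\sum_{t=0}^{T-1}\frac1{(1+w\bar R)/w^2+t/\Lambda}\ge\frac{c\Lambda}A\log\Big(1+\frac{Tw^2}{\Lambda(1+w\bar R)}\Big).
$$

Put $X=T/(L^2\Lambda^3)\ge1$ and $V=\bar R/\Lambda$. Since $w\bar R\le V$ and $Tw^2/\Lambda=c_0^2X$, we obtain
$$
V\ge\frac cA\log\Big(1+\frac X{1+V}\Big).
$$
If $V\ge\sqrt X$, then $V\ge\log(1+X)$. Otherwise $1+V\le2\sqrt X$, and the logarithm is at least $\log(1+\sqrt X/2)\ge\frac14\log(1+X)$. In both cases $V\ge(c/A)\log(1+X)$. ∎

## C. Proof of Theorem 1

We always have $\|\Pi H\|\le\|H\|\le C$. By Proposition 2, it suffices to find $h$ and $u\in U$ with $\|\Pi H\|^2\le A/\Lambda_*$. We need $A=C$ in cases (a) and (c), and $A=C_K$ in case (b).

**Case (a).** Apply Proposition 1 with $\nu$ the law of one coordinate of $x$. Let $G_k$ be the orthonormal polynomials of $\nu$. Then
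$$
h=\sum_{k\ge2K-1}b_kG_k,\qquad\sum_k b_k^2\le C .
$$
Let $Y_{k1},\dots,Y_{kN_k}$ be an orthonormal basis of the spherical harmonics of degree $k$. The dimension and addition formulas (Dai and Xu 2013, Chapter 1) give, for $|u|=1$,
$$
N_k=\binom{n+k-2}{k}+\binom{n+k-3}{k-1},\qquad G_k(u^\top x)=N_k^{-1/2}\sum_jY_{kj}(\sqrt n\,u)Y_{kj}(x).
$$
In particular, $N_k\ge N$ for $k\ge2K-1$.

Let $g\in L^2$ have harmonic components $g_k$. Then $\mathbb E[g(x)H]=\sum_kb_kN_k^{-1/2}g_k(\sqrt n\,u)$. For $u$ uniform on the unit sphere, orthogonality gives
$$
\mathbb E_u\big(\mathbb E[g(x)H]\big)^2=\sum_k\frac{b_k^2\|g_k\|^2}{N_k}\le\frac{C\|g\|^2}N .
$$
Apply this to the conditional mean, given $x$, of each coordinate of $z$. Each has norm at most one, so summing yields
$$
\mathbb E_u\|\Pi H\|^2=\mathbb E_u\big|\mathbb E[zH]\big|^2\le Cq/N. \tag{8}
$$
Some unit vector $u$ therefore has the required property.

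**Case (b).** Apply Proposition 1 with $\nu$ standard normal. For a positive semidefinite $2\times2$ matrix $\Sigma$, let $\Psi(\Sigma)=\mathbb E[h(Y_1)h(Y_2)]$ with $(Y_1,Y_2)\sim\mathcal N(0,\Sigma)$. Matrices carry the Frobenius norm.

**Lemma 2.** $|\Psi(\Sigma)|\le C_K|\Sigma-I|^{2K-1}$.

*Proof.* On $|\Sigma-I|\le1/2$, differentiate the Gaussian density under the integral. Since $h$ grows at most linearly, $\Psi$ is smooth there, and its derivatives of order $2K-1$ are bounded by $C_K$.

At $\Sigma=I$, a derivative of the density of order $j$ equals the standard density times a polynomial of total degree at most $2j$. If $j\le2K-2$, every monomial $y_1^ay_2^b$ in that polynomial has $\min\{a,b\}\le2K-2$. Its contribution vanishes by Proposition 1(i). Taylor's theorem gives the claim on this set.

If $|\Sigma-I|>1/2$, then $|\Psi(\Sigma)|\le C(1+\operatorname{tr}\Sigma)\le C_K|\Sigma-I|^{2K-1}$. ∎

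Draw $u\sim\mathcal N(0,I_n/n)$. Let $(x',z')$ be an independent copy of $(x,z)$, and let $\Sigma$ be $1/n$ times the Gram matrix of $x$ and $x'$. Since $\mathbb E(z^\top z')^2=q$,
$$
\mathbb E_u\|\Pi H\|^2=\mathbb E\big[z^\top z'\,\Psi(\Sigma)\big]\le C_K\sqrt q\,\big(\mathbb E|\Sigma-I|^{4K-2}\big)^{1/2}.
$$

We have $\mathbb E(x^\top x')^2=n$ and $\operatorname{Var}(|x|^2)\le Cn$. The variance bound is elementary for independent coordinates, and holds for every isotropic log-concave vector by Klartag and Lehec (2025, Theorem 1.1). So each entry of $\Sigma-I$ has $L^2$ norm at most $C/\sqrt n$.

These entries are quadratic polynomials in the log-concave vector $(x,x')$. The $L^k$ norm of such a polynomial is at most its $L^2$ norm times a constant depending only on $k$ (Carbery and Wright 2001). Thus
$$
\mathbb E_u\|\Pi H\|^2\le C_K\,(q/n^{2K-1})^{1/2}.
$$
Since $\Pr(u\in U)\ge c$, some $u\in U$ satisfies this bound with a larger $C_K$.

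**Case (c).** By rotation invariance, $x$ is spherical. Take $h$ as in case (a) and any unit $u$. For a homogeneous harmonic polynomial $Y$ of degree $k$, optional stopping gives $\mathbb E[Y(x)\mid\check z]=Y(\rho\check z)=\rho^kY(\check z)$. Hence
$$
\|\mathbb E[H\mid z]\|^2=\sum_{k\ge2K-1}\rho^{2k}b_k^2\le C\rho^{4K-2}.\qquad∎
$$

## D. Proof of Theorem 2

Throughout, $x$ is spherical. Its projection on any plane has density
$$
\frac{n-2}{2\pi n}\Big(1-\frac{|s|^2}n\Big)_+^{(n-4)/2}\le e^{-|s|^2/10},\qquad s\in\mathbb R^2, \tag{9}
$$
because $n\ge5$. In particular, $v^\top e$ is sub-Gaussian with norm at most $C|e|$ for every $e\in\mathbb R^p$. Let $\mathsf P_d$ be the orthogonal projection onto $\mathcal P_d$.

**Lemma 3.** *Let $\beta\in\Theta_{1/8}$ and $\beta',\Delta,\Delta'\in\mathbb R^{Kp}$. Then*
$$
\mathbb E\big[v^\top\beta_{\pi_\beta}-v^\top\beta_{\pi_{\beta'}}\big]\le C_K|\beta-\beta'|^2, \tag{10}
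$$
$$
\|F_{\beta,\Delta}-F_{\beta',\Delta'}\|\le|\Delta-\Delta'|+C_K|\Delta|\,|\beta-\beta'|^{1/4}. \tag{11}
$$

*Proof.* Fix $i\ne j$. Let $\delta=\beta_i-\beta_j$ and $e=\delta-(\beta'_i-\beta'_j)$. If $\pi_\beta=i$ and $\pi_{\beta'}=j$, then $0\le v^\top\delta\le v^\top e$. The coefficient of $x$ in $v^\top\delta$ has norm at least $1/2-\sqrt2/8\ge1/4$.

Let $s$ be the projection of $x$ on a plane containing the $x$-coefficients of $\delta$ and $e$. On the annulus $k\le|s|<k+1$, we have $|v^\top e|\le(k+2)|e|$. The part of this annulus where $|v^\top\delta|\le(k+2)|e|$ has area at most $C(k+2)^2|e|$.

Summing over $k$ using (9), and then over $i$ and $j$, gives (10) and
$$
\Pr(\pi_\beta\ne\pi_{\beta'})\le C_K|\beta-\beta'| .
$$
Cauchy–Schwarz and the fourth moments of the $v^\top\Delta_i$ now give $\|F_{\beta,\Delta}-F_{\beta',\Delta}\|\le C_K|\Delta||\beta-\beta'|^{1/4}$. Finally, $\|F_{\beta',\Delta-\Delta'}\|\le|\Delta-\Delta'|$ because $\mathbb E[vv^\top]=I$. ∎

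**Lemma 4.** *There are $r_0\in(0,1/8]$ and $\kappa>0$, depending only on $K$, such that every $\beta\in\Theta_{r_0}$ satisfies:*

(i) *$\|\mathsf P_{2K-1}F_{\beta,\Delta}\|\ge\kappa|\Delta|$ for all $\Delta$;*

(ii) *$\|\mathsf P_KF_{\beta,\Delta}\|\ge\kappa|\Delta|$ for all $\Delta$ in some subspace of codimension $2K$.*

*Proof.* First let $\beta=\alpha(u)$ and $y=u^\top x$. Let $\xi_1,\dots,\xi_{n-1}$ be the coordinates of $x$ in an orthonormal basis of $u^\perp$. Then
$$
F_{\beta,\Delta}=g_0(y)+\sum_{l\ge1}g_l(y)\xi_l ,
$$
where $g_0$ is affine on each $I_i$ and every other $g_l$ is constant on each $I_i$. Let $a_l$ be the norm of the coefficient vector of $g_l$. Then $\sum_{l\ge0}a_l^2$ is within a factor of $4$ of $|\Delta|^2$.

Lemma 1 gives polynomials $P_l$ with $g_lP_l\ge0$, $\deg P_0\le2K-1$, and $\deg P_l\le K-1$ for $l\ge1$. Take $P_l=1$ if $g_l=0$, and scale each $P_l$ to have a unit coefficient vector. A product of nonzero polynomials cannot vanish on an interval. By compactness of the unit spheres of coefficients,
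$$
\int_{-1/20}^{1/20}g_lP_l\,dy=\int_{-1/20}^{1/20}|g_lP_l|\,dy\ge c_Ka_l .
$$

Set $Q=a_0P_0(y)+\sum_{l\ge1}a_lP_l(y)\xi_l$. Given $y$, the $\xi_l$ have mean zero and are uncorrelated. Their conditional variance is $(n-y^2/|u|^2)/(n-1)$, which is at most $2$, and at least $1$ when $|y|\le1/20$. By (3) and the moment bounds on $y$,
$$
\mathbb E[F_{\beta,\Delta}Q]\ge c_K|\Delta|^2,\qquad\|Q\|\le C_K|\Delta| .
$$
We have $Q\in\mathcal P_{2K-1}$. On the subspace $g_0=0$, which has codimension $2K$, we have $Q\in\mathcal P_K$. This proves both claims at $\alpha(u)$. By (11), they extend to $\Theta_{r_0}$ for small $r_0$, with $\kappa$ halved. ∎

**Lemma 5.** *If $m\ge C_Kp$ and $d\in\{K,2K-1\}$, there is a subspace $\mathcal Z_d\subseteq\mathcal P_d$ of dimension at most $m$ with the following property. Whenever $\beta\in\Theta_{r_0}$, $|\Delta|=1$ and $\|\mathsf P_dF_{\beta,\Delta}\|\ge\kappa$, the projection of $F_{\beta,\Delta}$ on $\mathcal Z_d$ has squared norm at least $c_K\min\{1,m/p^d\}$.*

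*Proof.* Identify $\mathcal P_d$ isometrically with $\mathbb R^D$, where $D\le p^d$. If $m\ge D$, take $\mathcal Z_d=\mathcal P_d$. Otherwise let
$$
\mathcal S=\{\mathsf P_dF_{\beta,\Delta}:\beta\in\Theta_{r_0},\ |\Delta|=1\},
$$
a subset of the unit ball. The set $\Theta_{r_0}$ lies in a ball of radius $C_K$ in $\mathbb R^{Kp}$. By (11), $\mathcal S$ can be covered by $(C_K/\epsilon)^{5Kp}$ balls of radius $\epsilon\le1$. Dudley's entropy bound gives $\Gamma:=\mathbb E\sup_{f\in\mathcal S}|g^\top f|\le C_K\sqrt p$ for a standard Gaussian vector $g$.

Let $G$ be an $m\times D$ matrix of independent standard normal entries. By Vershynin (2018, Theorems 9.1.1 and 7.3.1),
$$
\mathbb E\sup_{f\in\mathcal S}\big||Gf|-\sqrt m\,|f|\big|\le C\Gamma,\qquad\mathbb E\|G\|_{\rm op}\le\sqrt m+\sqrt D .
$$
By Markov's inequality, some $G$ has $\|G\|_{\rm op}\le6\sqrt D$ and $|Gf|\ge\sqrt m\,|f|-C_K\sqrt p$ on $\mathcal S$. Let $\mathcal Z_d$ be its row space. If $f\in\mathcal S$ and $|f|\ge\kappa$, the projection of $f$ on $\mathcal Z_d$ has norm at least
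$$
\frac{|Gf|}{\|G\|_{\rm op}}\ge\frac{\kappa\sqrt m}{12\sqrt D},
$$
once $m/p$ exceeds a constant depending on $K$. ∎

For the list in Section 4, $|M_\beta\Delta|$ is the norm of the projection of $F_{\beta,\Delta}$ on the span of $z$. Let $\beta\in\Theta_{r_0}$. Lemmas 4 and 5 give
$$
\lambda_{\min}(M_\beta^\top M_\beta)\ge c_K\min\{1,q/p^{2K-1}\}, \tag{12}
$$
so the rank condition holds. By Lemma 4(ii) and the min–max principle, all but $2K$ eigenvalues are at least $c_K\min\{1,q/p^K\}$. Since $K+1\le2K-1$,
$$
\operatorname{tr}\big[(M_\beta^\top M_\beta)^{-1}\big]\le C_KB,\qquad B:=\max\{p,\,p^{2K-1}/q\}. \tag{13}
$$

Now set $r_K=r_0/(8K)$ and let $\alpha\in\Theta_{r_K}$. Under any policy, $|R_t|\le\sum_i|v_t^\top\alpha_i|+|\varepsilon_t|$, which is sub-Gaussian with norm at most $C_K$. The expected regret in any period, given the past, is also at most $C_K$.

**Phase 1.** The term $\mathbb E[v\varepsilon]$ cancels in $\beta^0$, so $\mathbb E\beta_i^0=\alpha_i-\alpha_1$. Also $|\alpha_1|\le r_K$, because $\alpha_1(u)=0$.

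In any unit direction, each summand of $\beta^0$ is bounded by a product of two sub-Gaussian variables. It is therefore sub-exponential with norm at most $C_K$. Bernstein's inequality and a $1/2$-net of size $5^{Kp}$ give
$$
\Pr\big(|\beta^0-\mathbb E\beta^0|>r_K\big)\le2\cdot5^{Kp}e^{-c_KT_1}\le1/T
$$
for a suitable constant in $T_1$. Outside this event, $|\beta^0-\alpha|\le(1+\sqrt K)r_K$. Hence $\alpha\in\mathcal B\subseteq\Theta_{r_0}$.

Phase 1, epoch $0$ and the exceptional event together contribute at most $C_K(p+\log T)$ to the regret.

**Phase 2.** Condition on the past at the start of epoch $j$, on the event $\alpha\in\mathcal B\subseteq\Theta_{r_0}$. Write $M=M_{\beta^j}$. Within the epoch, the vectors $z_tR_t$ are i.i.d. By (1), their mean is $M\alpha$, so $M^+g_j$ is unbiased for $\alpha$.

Hypercontractivity on the sphere gives $\|P\|_{L^4}\le3^{d/2}\|P\|$ for $P\in\mathcal P_d$ (Beckner 1992). For any vector $b$, Cauchy–Schwarz then yields $\mathbb E[(b^\top z_t)^2R_t^2]\le C_K|b|^2$. Projection onto $\mathcal B$ does not increase the distance to $\alpha$. By (13),
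$$
\mathbb E|\beta^{j+1}-\alpha|^2\le C_K2^{-j}\operatorname{tr}\big[(M^\top M)^{-1}\big]\le C_K2^{-j}B .
$$
By (10), epoch $j+1$ contributes at most $C_KB$ to the regret. There are at most $1+\log_2T$ epochs, which proves the theorem. ∎

**Proof of Remark 1.** Suppose $\mathbb E[\varepsilon\mid x]=0$. In epoch $j$, replace $z_t$ by $\tilde v_t=(\mathbb I\{a_t=i\}v_t)_{i\le K}$ and $M$ by $\mathbb E[\tilde v_t\tilde v_t^\top]$. Then $\Delta^\top M\Delta=\|F_{\beta^j,\Delta}\|^2\ge\kappa^2|\Delta|^2$ by Lemma 4, and $|\tilde v_t|^2=p$. The estimate is again unbiased, with mean squared error at most $C_Kp\,2^{-j}$. The rest of the argument is unchanged. ∎

## E. Proof of Corollary 2

Take $h$ as in case (a) of Appendix C. We have $M_{\alpha(u)}\Delta(u)=\mathbb E[zH]$. Proposition 1(ii) gives $|\Delta(u)|\ge1/2$ for unit $u$.

By (8) and Markov's inequality, at least half of all unit vectors satisfy $|M_{\alpha(u)}\Delta(u)|^2\le Cq/N$. For these vectors,
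$$
\lambda_{\min}\big(M_{\alpha(u)}^\top M_{\alpha(u)}\big)\le Cq/N,
$$
which is the first claim. The second claim is (12). ∎
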